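# On the uniqueness and mixing of the maxent random field under convex moment inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy rate of a stationary random field on $\mathbb Z^d$ is maximized subject to a local convex support constraint and bounds on finitely many local convex moments. The moment functions are assumed to be bounded from below and jointly coercive, and the bounds to be strictly feasible. No smoothness, strict convexity, symmetry, or monotonicity is required. For $d\le2$ the maximum entropy (maxent) field is shown to be unique. For $d\ge3$ it is unique up to the addition of a signal that neither the support constraint nor any active measurement can detect, and this exception does occur. When no nonzero bounded signal is undetectable, which is always so for $d\le2$, the maxent field is log-concave and is the limit of the finite periodic maxent distributions. In that case the recently proved Kannan–Lovász–Simonovits inequality further yields a Poincaré inequality and stretched-exponential mixing. It also yields infinite differentiability of the log-partition function per site at strictly positive Lagrange multipliers, in every dimension.

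## I. Introduction

Suppose that a prior is needed for an image, and that all one knows are upper bounds on a few spatial averages, such as the $\ell^p$ energies of some filter outputs. For an image of fixed size, Ishwar and Moulin [1] showed that one convex coercive constraint is enough, under mild conditions, for the maxent distribution to exist and to have exponential form. Strict concavity of differential entropy makes it unique. Spatial averages do not refer to an image size, however. What they ought to determine is a stationary random field, as in maxent models of texture [2], [3].

The uniqueness argument does not survive the passage to fields, because the entropy rate is affine in the law of the field. There can be several maximizers even when the only constraint is a local restriction on the support [4]. This is a phase transition, and when it occurs the maxent principle fails to select a prior.

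We determine when the principle does select a prior if the constraints are local, convex, bounded from below, jointly coercive, and strictly feasible. The only possible ambiguity is an additive signal that the active constraints cannot see. For time series and images it never arises. When there is no nonzero bounded signal of this kind, the maxent field also has rapidly decaying correlations. The pixels may be vectors, and the constraints may include $\ell^1$ energies, total variation, and hard bounds on filter outputs.

For covariance constraints the problem reduces to spectral analysis. In one dimension it is solved by Burg's theorem [5]. In dimensions three and higher a singular spectral component may appear [6], [7], as in the condensation of the spherical model [8]. Those arguments use the fact that the optimum can be taken Gaussian. Theorem III.2 shows that the same dichotomy holds for general convex constraints.

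For non-Gaussian fields at arbitrary coupling strength, the general results known to us need more than convexity. Those of [9]–[11] need a positive lower bound on a Hessian, which $\ell^1$ energies and support constraints lack. Those of [12]–[14] concern scalar fields and use an order structure, which general filters destroy. How to relax monotonicity is raised as a question, for random surfaces, in [14]. Particular polytope models are treated in [15], [16].

Our proof uses the transport identity behind the displacement convexity of entropy [17]. Transport has been used to prove uniqueness for the one-dimensional log-gas [18], [19], where the conclusion comes from strict convexity of the energy. Here the energy supplies no such gain, and we use the Jacobian and boundary remainders instead. Such remainders have been exploited in a fixed dimension [20], [21]. The main new step is a rigidity statement, Proposition C.3, which extracts local information from them when they are small only per site.

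Section II states the problem and Section III the results. The proofs are in the appendices.

## II. Background and problem statement

**Notation:** A signal is an array $x=(x_i)_{i\in\mathbb Z^d}$ with $x_i\in\mathbb R^m$, and $x_A$ is its restriction to $A$. Vectors carry the Euclidean norm $|\cdot|$ and sites the maximum norm $\|\cdot\|$. Put $B_n=\{0,\dots,n-1\}^d$, and write $\mathbb T_n$ for this set viewed as a torus. Signals on $\mathbb T_n$ are extended periodically.

Fix $b\ge1$. The set $a+B_b$ is the *window* at $a$. The values of $x$ in it form the *patch* $x_{[a]}\in\mathbb R^q$, where $q=mb^d$.

Differential entropy is denoted by $h$ and cross-entropy by $D(\cdot\|\cdot)$. Stationary fields are always assumed to have $\mathbb E|X_0|<\infty$, and uniqueness means uniqueness in law. Convergence means weak convergence of finite-dimensional marginals. A field is *log-concave* if these marginals have log-concave densities. Constants $c,C>0$ may change from line to line.

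The entropy rate of a stationary field is
$$\bar h(X):=\lim_{n\to\infty}n^{-d}h(X_{B_n})=\inf_n n^{-d}h(X_{B_n})\in[-\infty,\infty).$$
Given a set $S\subseteq\mathbb R^q$, finitely many measurement functions $\phi_\gamma:\mathbb R^q\to\mathbb R$, and real bounds $u_\gamma$, $\gamma\in\Gamma$, let
$$\Omega(\mathbf u):=\{X\text{ stationary}:\ X_{[0]}\in S\text{ a.s.},\ \ \mathbb E\phi_\gamma(X_{[0]})\le u_\gamma\text{ for all }\gamma\}.$$
We assume the following throughout.

- **(A1)** The set $S$ is closed and convex. Each $\phi_\gamma$ is convex and bounded from below on $S$.
- **(A2)** The sum $\sum_\gamma\phi_\gamma$ is coercive on $S$, that is, it tends to $+\infty$ as $|y|\to\infty$ in $S$.
- **(A3)** The patch $\bar y$ of some constant signal lies in the interior of $S$ and satisfies $\phi_\gamma(\bar y)<u_\gamma$ for all $\gamma$.

Condition (A2) corresponds to the well-behaved constraint of [1], and is vacuous for bounded $S$. Condition (A3) holds exactly when some feasible field of finite entropy rate satisfies all the moment bounds strictly. To see this, take the mean of such a field in one direction, and add small i.i.d. noise to the constant signal in the other.

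**Definition II.1 (Maxent field).** A maxent field is a maximizer of $\bar h$ over $\Omega(\mathbf u)$.

The finite counterpart is the maxent density $\pi_n$ of signals on $\mathbb T_n$ with all patches in $S$ and $n^{-d}\sum_a\mathbb E\phi_\gamma(X_{[a]})\le u_\gamma$. By [1] it exists and is unique, so it is shift invariant.

For $\boldsymbol\lambda\in[0,\infty)^\Gamma$, let $\phi_{\boldsymbol\lambda}$ equal $\sum_\gamma\lambda_\gamma\phi_\gamma$ on $S$ and $+\infty$ elsewhere. Define
$$\alpha(\boldsymbol\lambda):=\sup_{X\text{ stationary}}\big[\bar h(X)-\mathbb E\phi_{\boldsymbol\lambda}(X_{[0]})\big].\tag{2.1}$$

## III. Uniqueness and mixing of the maxent field

The first theorem, proved in Appendix B by largely classical arguments, carries the conclusions of [1] over to fields.

**Theorem III.1 (Existence and characterization).** Assume (A1)–(A3). A maxent field exists. There is $\boldsymbol\lambda\in[0,\infty)^\Gamma$ such that every maxent field $X$ satisfies
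$$\sum_\gamma\lambda_\gamma\big(\mathbb E\phi_\gamma(X_{[0]})-u_\gamma\big)=0,\qquad \bar h(X)=\alpha(\boldsymbol\lambda)+\sum_\gamma\lambda_\gamma u_\gamma\in\mathbb R.$$
For each finite $A$, the conditional density of $X_A$ given $X_{A^c}$ is proportional to
$$\exp\Big\{-\sum_{a:\,(a+B_b)\cap A\ne\emptyset}\phi_{\boldsymbol\lambda}(x_{[a]})\Big\}.\tag{3.1}$$
Every limit point of the sequence $\pi_n$ is a maxent field.

Fix such a $\boldsymbol\lambda$, and call measurement $\gamma$ *active* if $\lambda_\gamma>0$.

**Definition III.1 (Invisible signal, zero mode).** A signal $z$ is *invisible* if
$$\phi_{\boldsymbol\lambda}(y+sz_{[a]})=\phi_{\boldsymbol\lambda}(y)\quad\text{for all }y\in\mathbb R^q,\ s\in\mathbb R,\ a\in\mathbb Z^d.$$
A *zero mode* is a nonzero bounded invisible signal.

Adding an invisible signal preserves the support constraint and, on $S$, the value of every active measurement. The main result follows. It is proved in Appendices C and D.

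**Theorem III.2 (Uniqueness).** Assume (A1)–(A3).

1. There is a log-concave stationary field $X^\circ$ such that every maxent field has the law of $X^\circ+Z$, where $(X^\circ,Z)$ is jointly stationary and $Z$ is almost surely invisible.
2. If there is no zero mode, then $X^\circ$ is the unique maxent field, and $\pi_n$ converges to it.
3. If $d\le2$, there is no zero mode.

**Corollary III.3.** Under (A1)–(A3), the maxent field is unique if $d\le2$, or if $S$ contains no line, or if some active measurement function is coercive.

In the last two cases the only invisible signal is zero.

*Remark III.1.* Take $\Gamma=\emptyset$, and let $S$ be a compact convex set with a constant patch in its interior. Then the signals with all patches in $S$ carry exactly one stationary law of maximal entropy rate, in every dimension. This contrasts with the finite-alphabet examples of [4].

*Remark III.2.* Let $m=1$ and $S=\mathbb R^q$, and let the active measurements be filter energies $|f_\gamma\cdot y|^{p_\gamma}$ with $p_\gamma\ge1$. By Wiener's lemma, a zero mode exists exactly when the frequency responses of these filters have a common zero. For images, part 3 therefore says that the active filters always cover every frequency, however loose some of the bounds may be.

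*Remark III.3.* Uniqueness can fail in each dimension $d\ge3$. Take $m=1$, $b=2$, $S=\mathbb R^q$, and
$$\phi_1(y)=\sum_{j=1}^d(y_{e_j}-y_0)^2,\qquad\phi_2(y)=|y|^2,\qquad u_1=1.$$
The spectral density $\big(\sum_j|1-e^{\mathrm i\theta_j}|^2\big)^{-1}$ is integrable. The corresponding centered Gaussian field $X$ has the largest entropy rate among square-integrable fields with $\mathbb E\phi_1\le1$. If $u_2>\mathbb E\phi_2(X_{[0]})$, then $X$ plus any small constant is a maxent field. This is the classical condensation [6]–[8].

The remaining two theorems are proved in Appendix E. Unlike the preceding results, they use the Kannan–Lovász–Simonovits (KLS) inequality, quoted from the recent preprint [22] as Fact A.6.

**Theorem III.4 (Poincaré inequality and mixing).** Assume (A1)–(A3) and that there is no zero mode, as is the case for $d\le2$. Let $X$ be the maxent field, and put $\kappa=1/\big(2(m+1)b^d+2\big)$. There are constants $c,C>0$ such that
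$$\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$$
for every bounded $C^1$ function $f$ of finitely many sites with bounded gradient. Moreover, if $f$ depends on a finite set $A$, and $g$ depends on the sites at distance more than $R$ from $A$, then
$$|\operatorname{Cov}(f(X),g(X))|\le C|A|^{1/2}e^{-cR^\kappa}\|f\|_\infty\|g\|_\infty.\tag{3.2}$$

**Theorem III.5 (Smooth dependence on the multipliers).** Assume (A1)–(A3), with $d$ arbitrary. For every $\boldsymbol\lambda\in(0,\infty)^\Gamma$, exactly one field $X^{\boldsymbol\lambda}$ attains the supremum (2.1). The function $\alpha$ is infinitely differentiable on $(0,\infty)^\Gamma$, and $\partial\alpha/\partial\lambda_\gamma=-\mathbb E\phi_\gamma(X^{\boldsymbol\lambda}_{[0]})$.

*Remark III.4.* The uniqueness statements concern maximizers, and not arbitrary solutions of the conditional equations (3.1). We do not claim that $\kappa$ is optimal. Whether (3.2) always holds with $\kappa=1$, and whether $\alpha$ is analytic, are left open.

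## Appendix A. Preliminaries

**Fact A.1 (Entropy).**

(a) If random vectors with bounded first moments converge in law to $X$, the upper limit of their entropies is at most $h(X)$. This is the stabilization argument of [1, Appendix C.3], combined with weak lower semicontinuity of cross-entropy. The same therefore holds for $\bar h$, which is also concave.

(b) A shift-invariant $X$ on $\mathbb T_n$ with finite entropy and first moment satisfies $h(X_A)\ge|A|n^{-d}h(X)$. This is Shearer's inequality [23].

(c) Let $X$ be integrable and invariant in law under $n\mathbb Z^d$. Shifting it by a uniform element of $B_n$ gives a stationary field of entropy rate at least $\lim_j(jn)^{-d}h(X_{B_{jn}})$. This follows from concavity and subadditivity.

**Fact A.2 (Log-concavity [24], [25]).** Marginals and weak limits of log-concave laws are log-concave. If $X$ has density $e^{-V}$ on $\mathbb R^N$ with $V$ convex, then
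$$\mathbb P(|X|>s\,\mathbb E|X|)\le Ce^{-cs},\qquad h(X)=\mathbb EV(X)\le\inf V+N,$$
where $c$ and $C$ are universal.

**Fact A.3 (Convex sets [26]).** Let $G\subseteq\mathbb R^N$ be closed and convex with nonempty interior. Almost every boundary point is *regular*, meaning that it has a unique outer unit normal. If $G$ contains a line, it is invariant under translation along that line. The points of a ball of radius $M\ge1$ that lie within distance $\delta\le1$ of $\partial G$ have volume at most $C_NM^{N-1}\delta$.

**Fact A.4 (Monotone transport [17], [27]).** For densities $\rho,\tilde\rho$ on $\mathbb R^N$, there is a gradient $\Theta$ of a convex function that carries $\rho$ to $\tilde\rho$. It is optimal for the quadratic cost if the second moments are finite. With $\nabla\Theta$ the pointwise (Alexandrov) derivative, $\rho=\tilde\rho(\Theta)\det\nabla\Theta$ holds $\rho$-almost everywhere.

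Let $C_P(\rho)$ be the least constant in the inequality $\operatorname{Var}_\rho f\le C_P\,\mathbb E_\rho|\nabla f|^2$.

**Fact A.5 ([28], [29]).** If the second moments in Fact A.4 are finite, then
$$\mathbb E_\rho|\Theta(w)-w|^2\le4C_P(\rho)\operatorname{Var}_\rho(\tilde\rho/\rho).$$

**Fact A.6 (KLS inequality [22, Theorem 1.1]).** Every log-concave density, in any dimension, satisfies $C_P(\rho)\le C\|\operatorname{Cov}\rho\|_{\rm op}$, where $C$ is universal. The proof in [22] builds on work of Song and Zhang.

Suppose that some windows are declared *open*. Two sites belong to the same *cluster* if they are equal or are joined by a chain of overlapping open windows.

**Fact A.7 (Peierls estimate).** There is $\epsilon_0=\epsilon_0(b,d)>0$ with the following property. Suppose that any $j$ disjoint windows are all open with probability at most $\epsilon_0^j$. Then the cluster of a given site reaches distance $R$ with probability at most $e^{-R}$.

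Indeed, this event requires a self-avoiding chain of $l=\lceil R/b\rceil$ open windows starting at the site. There are at most $(2b)^{dl}$ such chains, and each contains at least $l(2b)^{-d}$ disjoint windows.

## Appendix B. Periodic approximation and existence

After translating the signals and adding constants, we may assume that $\bar y=0$ and that $\phi_\gamma\ge0$ on $S$.

A *potential* is a lower semicontinuous convex function $\phi:\mathbb R^q\to[0,\infty]$ that is finite near $0$. Put
$$F_\phi(X)=\bar h(X)-\mathbb E\phi(X_{[0]}),\qquad P(\phi)=\sup_XF_\phi(X).$$
A stationary field attaining the supremum is an *equilibrium*. Invisible signals and zero modes of $\phi$ are as in Definition III.1. The functions
$$\phi^M(y)=\inf_{y'}\{\phi(y')+M|y-y'|\}$$
are $M$-Lipschitz potentials and increase to $\phi$. On each compact subset of the interior of $\{\phi<\infty\}$, they equal $\phi$ for large $M$.

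A coercive potential $\psi$ satisfies $\psi(y)\ge c|y|-C$. Let $\mu_{n,\psi}$ be the density of signals on $\mathbb T_n$ proportional to $\exp\{-\sum_a\psi(x_{[a]})\}$. Let $n^dP_n(\psi)$ be the logarithm of its normalizing constant. By Fact A.2,
$$\mathbb E_{\mu_{n,\psi}}\psi(X_{[0]})\le\psi(0)+m.\tag{B.1}$$

**Definition B.1 (Approximating sequence).** Fields $X^k\sim\mu_{n_k,\psi_k}$, with $n_k\to\infty$, *approximate* the potential $\phi$ if

- $\psi_k\to\phi$ locally uniformly in the interior of $\{\phi<\infty\}$;
- $\liminf_k\psi_k(y_k)\ge\phi(y)$ whenever $y_k\to y$;
- $\sup_k\mathbb E|X^k_0|<\infty$.

By (B.1), the last condition is automatic if $\psi_k(y)\ge c|y|-C$ uniformly in $k$.

We turn all interactions into support constraints by the usual auxiliary-variable device [30]. The *lift* of $X^k$ is $W^k=(X^k,T^k)$, where
$$T^k_a=\psi_k(X^k_{[a]})-\phi(0)-1+\xi_a$$
and the $\xi_a$ are independent standard exponential variables. Lifted patches $(x_i,t_i)_{i\in B_b}$ lie in $\mathbb R^Q$, where $Q=(m+1)b^d$. Let
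$$G=\{(x,t)\in\mathbb R^Q:\ t_0\ge\phi(x)-\phi(0)-1\},$$
and let $G_k$ be the same set with $\psi_k(x)$ in place of $\phi(x)$. Then $W^k$ has density
$$\rho_k\propto e^{-\ell}\,\mathbf 1_{K_k},\qquad\ell(w)=\sum_at_a,\qquad K_k=\{w:w_{[a]}\in G_k\text{ for all }a\}.$$

The *margin* $\Delta(y)=\operatorname{dist}(y,G^c)$ is concave on $G$, and $r:=\Delta(0)>0$. Definition B.1 has the following consequence.

**(G)** Each interior point of $G$ has a neighborhood contained in $G_k$ for all large $k$. Each point outside $G$ has a neighborhood disjoint from $G_k$ for all large $k$.

**Proposition B.1.** For an approximating sequence, uniformly in $k$ and $A$,
$$\mathbb P(|W^k_0|>s)\le Ce^{-cs},\qquad\text{the density of }W^k_A\text{ is at most }C^{|A|}.\tag{B.2}$$
Every subsequential limit $W=(X,T)$ is stationary and log-concave, satisfies (B.2), and is the lift of $X$ by $\phi$. Along the subsequence, $F_\phi(X)\ge\limsup P_{n_k}(\psi_k)$.

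*Proof.* The first moments of $W_0^k$ are bounded, by (B.1), so Fact A.2 gives the tail bound. Since the $\psi_k$ are uniformly bounded near $0$,
$$h(W^k)\ge h(X^k)\ge n_k^dP_{n_k}(\psi_k)\ge-Cn_k^d.$$
Fact A.1(b) gives $h(W^k_A)\ge-C|A|$, and Fact A.2 gives the density bound. Both bounds pass to limits.

Fact A.1(a), (b) gives $\bar h(X)\ge\limsup n_k^{-d}h(X^k)$. Fatou's lemma gives $\mathbb E\phi(X_{[0]})\le\liminf\mathbb E\psi_k(X^k_{[0]})<\infty$. Subtracting proves the last assertion. Finally, $X_{[0]}$ has a density, so it lies almost surely in the interior of $\{\phi<\infty\}$. Local uniform convergence there identifies $W$ as the lift. ∎

**Proposition B.2.** If $\psi$ is a coercive potential, it has an equilibrium, and both $P_n(\psi^{\sqrt n})$ and $P_n(\psi)$ tend to $P(\psi)$. For every potential $\phi$, the value $P(\phi)$ is the supremum of $F_\phi$ over bounded fields.

*Proof.* Let $F_\psi(Y)>-\infty$, and view $Y_{B_n}$ as a signal on $\mathbb T_n$. Only $O(n^{d-1})$ windows wrap around, and $\psi^{\sqrt n}(y)\le\psi(0)+\sqrt n\,|y|$. Hence
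$$0\le n^{-d}D\big(Y_{B_n}\|\mu_{n,\psi^{\sqrt n}}\big)\le P_n(\psi^{\sqrt n})-F_\psi(Y)+C\,\frac{\psi(0)+\mathbb E|Y_0|}{\sqrt n},\tag{B.3}$$
where $C$ depends only on $b$ and $d$. Thus $\liminf P_n(\psi^{\sqrt n})\ge P(\psi)$. Proposition B.1 gives the reverse inequality for the upper limit, and shows that every limit point $X$ is an equilibrium with exponential tails. It also gives $\limsup P_n(\psi)\le P(\psi)$.

Let $H(x)$ be the sum of $\psi(x_{[a]})$ over windows contained in $B_n$. Let $\mathcal A=\{x:\max_i|x_i|\le n^{1/4}\}$ and $p=\mathbb P(X_{B_n}\in\mathcal A)$, so that $p\to1$. Conditioning on this event and its complement gives
$$n^dP(\psi)\le h(X_{B_n})-\mathbb EH\le\ln2+p\ln\int_{\mathcal A}e^{-H}+(1-p)\ln\int e^{-H}.$$
By coercivity the last integral is at most $C^{n^d}$. So $\ln\int_{\mathcal A}e^{-H}\ge n^dP(\psi)-o(n^d)$.

Now multiply signals sitewise by
$$\chi_i=\min\{1-n^{-1/8},\ n^{-1/2}\operatorname{dist}(i,B_n^c)\}.$$
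For $x\in\mathcal A$ we have $(\chi x)_{[a]}=\chi_ax_{[a]}+(1-\chi_a)y_a$ with $|y_a|\le Cn^{-1/8}$. By convexity,
$$H(\chi x)\le H(x)+C\sum_a(1-\chi_a)=H(x)+o(n^d).$$
The logarithm of the Jacobian is also $o(n^d)$. Therefore $\ln\int_{\chi\mathcal A}e^{-H}\ge n^dP(\psi)-o(n^d)$.

Signals in $\chi\mathcal A$ are $O(n^{-1/4})$ within distance $b$ of $B_n^c$. Each wrap-around window therefore has bounded cost, and $\liminf P_n(\psi)\ge P(\psi)$.

Similarly, tile $\mathbb Z^d$ with independent blocks of density proportional to $e^{-H}\mathbf 1_{\chi\mathcal A}$, and shift at random. By Fact A.1(c), this gives bounded fields with $F_\psi\to P(\psi)$. The last assertion follows, because $P(\phi)=\sup_kP(\phi+|\cdot|/k)$. ∎

### 1) Proof of Theorem III.1

By (A2), first moments are bounded on $\Omega(\mathbf u)$. By (A1), this set is closed, hence compact. By (A3), it contains a strictly feasible field of finite entropy rate. Fact A.1(a) gives a maxent field.

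Apply the Lagrange multiplier theorem [31, p. 217] on the convex set of stationary laws that have patches in $S$, finite entropy rate, and finite measurement means. It gives $\boldsymbol\lambda\ge0$ such that every maxent field satisfies complementary slackness and maximizes $F_{\phi_{\boldsymbol\lambda}}$ on this set. The set contains all bounded fields with $F_{\phi_{\boldsymbol\lambda}}>-\infty$. By Proposition B.2, every maxent field is therefore an equilibrium of $\phi_{\boldsymbol\lambda}$. This proves the two identities.

Next, any equilibrium $X$ of any potential has the form (3.1), by the argument of Lanford and Ruelle [32]. Let $H_A$ denote the sum in (3.1), and let $B$ be a cube containing all windows that meet $A$. Let $p$ be the conditional density of $X_A$ given $X_{B\setminus A}$. Form $p_R$ by redistributing the mass of $p$ in the ball of radius $R$ in proportion to $e^{-H_A}$. Then
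$$\int p_R(-\ln p_R-H_A)-\int p(-\ln p-H_A)=D(p\|p_R).$$
Tile $\mathbb Z^d$ by copies of $B$, redraw each copy of $A$ independently from $p_R$, and shift at random. By subadditivity of conditional entropy and Fact A.1(c), this raises $F$ by at least $|B|^{-1}\mathbb ED(p\|p_R)$. Hence $p=p_R$ for every $R$, so $p\propto e^{-H_A}$. Letting $B$ increase to $\mathbb Z^d$ gives (3.1).

Finally, the $\pi_n$ have bounded first moments, and their limit points are feasible. Let $\boldsymbol\lambda_n$ be their multipliers. For every shift-invariant density $\pi$ with patches in $S$, finite entropy, and finite measurement means,
$$n^{-d}h(\pi_n)\ge n^{-d}h(\pi)+\sum_\gamma\lambda_{n,\gamma}\big(u_\gamma-\mathbb E_\pi\phi_\gamma(X_{[0]})\big).$$
Taking $\pi$ to be i.i.d. and strictly feasible shows that $\boldsymbol\lambda_n$ is bounded. Suppose that $\boldsymbol\lambda_n\to\boldsymbol\lambda^*$ along a subsequence. Put $\lambda'_\gamma=\lambda^*_\gamma+\epsilon$ and take $\pi=\mu_{n,\phi_{\boldsymbol\lambda'}}$. Proposition B.2 gives
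$$\liminf n^{-d}h(\pi_n)\ge P(\phi_{\boldsymbol\lambda'})+\boldsymbol\lambda^*\cdot\mathbf u\ge\max_{\Omega(\mathbf u)}\bar h-\epsilon\sum_\gamma u_\gamma.$$
Let $\epsilon\to0$. By Fact A.1(a), (b), every limit point is a maxent field. ∎

## Appendix C. Rigidity of transport maps

Fix an approximating sequence for a potential $\phi$. For a vector field $Z$ that is $C^1$ near $K_k$, define its *defect*
$$J(Z)=\mathbb E\|\nabla Z(W^k)\|_*+\int_{\partial K_k}|\nu\cdot Z|\,\rho_k .$$
Here $\|\cdot\|_*$ is the sum of the singular values, $\nu$ is the outer unit normal, and the integral is with respect to surface measure. We show that small cross-entropy gives a displacement of small defect, and then that a displacement of small defect is invisible in the limit.

**Proposition C.1.** Write $K=K_k\subseteq\mathbb R^N$, $\rho=\rho_k$, and $W=W^k$. Let $\tilde\rho$ have finite first moment and $D=D(\tilde\rho\|\rho)<\infty$, and let $\Theta$ be as in Fact A.4. For each $\epsilon>0$ there is a vector field $Z$, smooth near $K$, with
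$$\mathbb E|\Theta(W)-W-Z(W)|\le\epsilon,\qquad J(Z)\le2\sqrt{ND}+4D+\epsilon.$$

*Proof.* By Fact A.4, $\ln\det\nabla\Theta$ is $\rho$-integrable and
$$D=\mathbb E\,\ell(\Theta(W)-W)-\mathbb E\ln\det\nabla\Theta(W).\tag{C.1}$$
Let $U$ be independent of $W$, with a smooth density compactly supported in the interior of $K$. Put
$$\Theta_\eta(w)=\mathbb E\,\Theta((1-\eta)w+\eta U),\qquad Z(w)=\Theta_\eta(w)-w.$$
The map $\Theta_\eta$ is the gradient of a smooth convex function near $K$, and it maps $K$ into $K$.

Since $\ell$ is bounded from below on $K$, the density of $W_\eta=(1-\eta)W+\eta U$ is at most $(1+o(1))\rho$ as $\eta\to0$. Approximation by bounded continuous functions then shows that $f(W_\eta)\to f(W)$ in $L^1$ for every $f\in L^1(\rho)$. In particular, $\Theta_\eta\to\Theta$ in $L^1(\rho)$.

The distributional derivative of $\Theta$ dominates its pointwise derivative, and $\ln\det$ is increasing and concave. Hence
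$$\mathbb E\ln\det\nabla\Theta_\eta(W)\ge N\ln(1-\eta)+\mathbb E\ln\det\nabla\Theta(W_\eta).$$
With (C.1), this gives $\mathbb E\ell(Z)-\mathbb E\ln\det(I+\nabla Z)\le D+o(1)$.

On $\partial K$ we have $\nu\cdot Z\le0$. The divergence theorem therefore gives
$$\mathbb E\,\ell(Z)=\mathbb E\operatorname{div}Z+\int_{\partial K}|\nu\cdot Z|\rho .$$
To justify it on the unbounded set $K$, insert expanding cutoffs and use $Z\in L^1(\rho)$, $\operatorname{div}Z\ge-N$, and monotone convergence.

Let $s_j>-1$ be the eigenvalues of the symmetric matrix $\nabla Z$, and let $f(s)=s-\ln(1+s)$. We have shown that
$$\mathbb E\sum_jf(s_j)+\int_{\partial K}|\nu\cdot Z|\rho\le D+o(1).$$
Since $|s|\le2\sqrt{f(s)}+4f(s)$, the result follows from the Cauchy–Schwarz inequality. ∎

Call a lifted signal $w$ *tempered* if, for some $C$ depending on $w$,
$$|w_i|\le C(1+\|i\|)^{1/2},\qquad\Delta(w_{[a]})\ge C^{-1}(1+\|a\|)^{-2d-2}\quad\text{for all }i,a.$$
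For a limit $W$ as in Proposition B.1, (B.2) and Fact A.3 give $\mathbb P(\Delta(W_{[0]})\le\delta)\le C\sqrt\delta$. By the Borel–Cantelli lemma, $W$ is almost surely tempered.

**Proposition C.2.** Let $w$ be tempered and $A$ finite. There is a lifted signal $w'$ that vanishes on $A$, differs from $w$ at finitely many sites, and has every patch in the interior of $G$.

*Proof.* For large $R$ put
$$g_i=\min\{1,(2-\|i\|/R)_+\},\qquad\eta_i=g_i^{8d+9},\qquad w'=(1-\eta)w.$$
Only windows with $\|a\|\le3R$ are changed. For these, concavity of the margin gives
$$\Delta\big((1-\eta_a)w_{[a]}\big)\ge c\max\{\eta_a,R^{-2d-2}\}.$$
On the other hand,
$$|w'_{[a]}-(1-\eta_a)w_{[a]}|\le CR^{-1/2}(g_a+b/R)^{8d+8}.$$
The right side is at most $CR^{-1/4}\eta_a$ if $g_a\ge R^{-1/4}$, and at most $CR^{-2d-5/2}$ otherwise. For large $R$ it is smaller than the margin. ∎

**Proposition C.3 (Rigidity).** Let $Z^k$ be vector fields, $C^1$ near $K_k$, with
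$$J(Z^k)=o(n_k^d),\qquad\mathbb E\sum_i|Z^k_i(W^k)|=O(n_k^d).$$
Let $(W,Z)$ be a subsequential limit of $(W^k,Z^k(W^k))$ seen from a uniformly random origin. Then almost surely the $t$-part of $Z$ is zero and its $x$-part is invisible. If $\phi$ has no zero mode, then $Z=0$.

*Proof.* The pair $(W,Z)$ is stationary, and $Z_0$ is integrable by Fatou's lemma.

For a cube $B$, let $K_B$ be the set of lifted signals on $B$ whose patches lie in $G$ for all windows contained in $B$. Call a regular boundary point $y^*$ of $K_B$ *accessible* if, after extension by zero, its patches at all other windows are interior to $G$.

*Step 1: if $e$ is the unit normal at an accessible point $y^*$, then $e\cdot Z_B=0$ almost surely.*

Fix $\eta>0$ and a tempered $w$. Take $w'$ from Proposition C.2, vanishing on all windows that meet $B$. The signal $g^*=w'+y^*-w$ has finite support. Let $B'$ be the union of $B$ and the windows that meet this support. Along the ray $w+sg^*$:

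- for $0\le s<1$, all patches are interior to $G$;
- for $s=1$, the restriction to $B$ is $y^*$, and the patches at windows not contained in $B$ are interior to $G$;
- for $s>1$, the restriction to $B$ lies outside $K_B$.

We claim that there are a rational open ball $\mathcal U\ni w_{B'}$ and a rational signal $g$, with the same support as $g^*$, having the following property.

**(∗)** For all large $k$ and all $v\in\operatorname{int}K_k$ with $v_{B'}\in\mathcal U$, the ray $v+sg$ leaves $K_k$ at a time $s(v)\le2$. Every outer unit normal at the exit point is supported in $B$ and lies within $\eta$ of $e$.

To see this, take any sequences with $k\to\infty$, $v_{B'}\to w_{B'}$, and $g\to g^*$. By (G), the exit times tend to $1$. Consider the exit point and a window not contained in $B$. Its patch is either unchanged from $v$ or converges to an interior point of $G$, so its constraint is eventually strict. The normals at the exit point are therefore supported in $B$, and are normals to the set defined like $K_B$ with $G_k$ in place of $G$. By (G), any limit of these normals supports $K_B$ at $y^*$. It equals $e$ because $y^*$ is regular. This proves the claim.

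There are only countably many pairs $(\mathcal U,g)$, and the balls of those satisfying (∗) cover all tempered signals. Fix one such pair. Write $Z^k$ also for the vector field shifted to the random origin. For $v$ as in (∗), with exit point $y$,
$$|e\cdot Z^k_B(v)|-\eta|Z^k_B(v)|\le\int_0^{s(v)}|\partial_gZ^k_B(v+sg)|\,ds+|\nu(y)\cdot Z^k(y)|.\tag{C.2}$$
We integrate against $\rho_k(v)$ over $\{v_{B'}\in\mathcal U\}$ and average over the origin. Along the segment, $\rho_k(v)\le e^{2|\ell(g)|}\rho_k(v+sg)$.

The first term on the right contributes at most $C\,\mathbb E|\partial_gZ^k_B(W^k)|$, which involves a fixed number of entries of $\nabla Z^k$. The $n_k^d$ translates of one entry lie in distinct rows and distinct columns. The sum of their absolute values is therefore at most $\|\nabla Z^k\|_*$. So this contribution is at most $Cn_k^{-d}J(Z^k)$.

In the second term, write $v=y-sg$ with $y\in\partial K_k$ and $0\le s\le2$. The Jacobian is $|\nu(y)\cdot g|\le|g|$. Only points whose normal is supported in $B$ occur, and a nonzero vector is supported in at most $|B|$ translates of $B$. This contribution is also at most $Cn_k^{-d}J(Z^k)$.

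Both contributions tend to zero. By Markov's inequality and the portmanteau theorem, the open event
$$\{W_{B'}\in\mathcal U,\ \ |e\cdot Z_B|>\eta|Z_B|+\eta\}$$
has probability zero. Take the union over the pairs, and then let $\eta\to0$.

*Step 2: for every bounded random variable $\zeta$, the signal $z=\mathbb E[\zeta Z]$ satisfies $z_{[0]}\in G$.*

Suppose not. The signal $z$ is bounded, by stationarity. Choose a finitely supported $\chi:\mathbb Z^d\to[0,1]$ that equals $1$ on $B_b$ and varies so slowly that
$$|(\chi z)_{[a]}-\chi_az_{[a]}|<r/3\quad\text{for all }a.$$
Let $B$ contain every window that meets the support of $\chi$. Then $0$ is interior to $K_B$ and $\chi z\notin K_B$. Hence $s\chi z\in\partial K_B$ for some $s\in(0,1)$.

Choose a regular boundary point $y^*$ with $|y^*-s\chi z|<r/3$. It is accessible, because its patches at windows not contained in $B$ have norm less than $r$. Some patch $y^*_{[a]}$ lies on $\partial G$, and a functional supporting $G$ there also supports $K_B$ at $y^*$. By regularity, this functional is the normal $e$. Thus $e$ is supported in the window at $a$, and $e\cdot y^*\ge r$ because $G$ contains the ball of radius $r$ about $0$. It follows that
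$$s\chi_a\,e\cdot z_B\ge r-r/3-r/3>0.$$
But Step 1 gives $e\cdot z_B=\mathbb E[\zeta\,e\cdot Z_B]=0$, a contradiction.

*Step 3.* The vectors $\mathbb E[\zeta Z_{[0]}]$ form a linear space contained in $G$. By Fact A.3, each such vector $(z^x,z^t)$ satisfies $\phi(y+sz^x)=\phi(y)+sz^t_0$ for all $y$ and $s$. Since $\phi\ge0$, we get $z^t_0=0$, and $\phi$ is invariant along $z^x$. These conditions define a linear subspace, so $Z_{[0]}$ itself satisfies them almost surely. By stationarity, so do all patches of $Z$.

If there is no zero mode, each bounded signal $\mathbb E[\zeta Z]$ vanishes, and so $Z=0$. ∎

## Appendix D. Proof of the uniqueness theorem

Maxent fields are equilibria of $\phi_{\boldsymbol\lambda}$. Theorem III.2 therefore follows from Theorem III.1 and the next two propositions.

**Proposition D.1.** Suppose that the potential $\phi$ has an equilibrium. Then some approximating sequence converges to a log-concave equilibrium $X^\circ$. Every equilibrium $Y$ has a stationary coupling with $X^\circ$ in which $Y-X^\circ$ is invisible. If there is no zero mode, $X^\circ$ is the only equilibrium.

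*Proof.* Fix an equilibrium $Y^*$. Put $C_*=\mathbb E|Y^*_{[0]}|$ and $\phi_{(k)}=\phi+|\cdot|/k$. Every equilibrium $X'$ of $\phi_{(k)}$ satisfies
$$P(\phi)-C_*/k\le P(\phi_{(k)})\le P(\phi)-\mathbb E|X'_{[0]}|/k,$$
and hence $\mathbb E|X'_{[0]}|\le C_*$.

For fixed $k$, the limit points of the periodic laws with potentials $(\phi_{(k)})^{\sqrt n}$ are such equilibria, by Propositions B.1 and B.2. Their first moments converge along subsequences, by (B.2). We can therefore choose $n_k\ge k$ such that $\psi_k=(\phi_{(k)})^{\sqrt{n_k}}$ satisfies
$$|P_{n_k}(\psi_k)-P(\phi_{(k)})|\le1/k,\qquad\mathbb E|X^k_{[0]}|\le C_*+1.$$
Since $\phi^{\sqrt{n_k}}\le\psi_k\le\phi_{(k)}$, this is an approximating sequence for $\phi$, and $P_{n_k}(\psi_k)\to P(\phi)$. Pass to a convergent subsequence. Its limit $X^\circ$ is a log-concave equilibrium by Proposition B.1.

Let $Y$ be any equilibrium. View $Y_{B_{n_k}}$ as a signal on the torus and lift it using $\psi_k$. Call the resulting density $\tilde\rho_k$. Lifting does not change cross-entropy, so (B.3) gives $D(\tilde\rho_k\|\rho_k)=o(n_k^d)$. The energy estimate used for (B.3) also shows that the first moment per site of $\tilde\rho_k$ is bounded.

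Proposition C.1 now gives vector fields $Z^k$ with $J(Z^k)=o(n_k^d)$ and
$$\mathbb E\sum_i\big|\big(\Theta(W^k)-W^k-Z^k(W^k)\big)_i\big|\le1.$$
Seen from a uniformly random origin, the $x$-parts of $W^k$ and $\Theta(W^k)$ converge along a subsequence to a stationary coupling of $X^\circ$ and $Y$. Proposition C.3 applies to their difference. ∎

The next argument is of Mermin–Wagner type. The idea of keeping a shift constant on clusters of nearly violated constraints comes from Richthammer [33] and Miłoś and Peled [34].

**Proposition D.2.** If $d\le2$, a potential that has an equilibrium has no zero mode.

*Proof.* Let $W$ be the lift of $X^\circ$. Suppose that $z$ is a zero mode. After a shift, $z_0\ne0$. We regard $z$ as a lifted signal with zero $t$-part.

For small $\delta>0$, choose a smooth function $p:\mathbb R^Q\to[0,1]$ that equals $1$ near $\partial G$, has $\int p\le\delta$, and has first and second derivatives of polynomial growth. To construct it on the shell $|y|\approx j$, mollify the indicator of a neighborhood of $\partial G$ of width $c\delta j^{-Q-1}$. Then use a partition of unity and Fact A.3.

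Given $W$, open the windows independently with probabilities $p_a=p(W_{[a]})$. By (B.2), any $j$ disjoint windows are all open with probability at most $(C\delta)^j$. Fix $\delta$ so that Fact A.7 applies, and let $\mathcal C_i$ be the cluster of $i$.

Let $\chi\ge0$ have finite support $A$. Define
$$\tau_i(w)=\mathbb E\Big[\min_{j\in\mathcal C_i}\chi_j\ \Big|\ W=w\Big],\qquad v_i(w)=\tau_i(w)z_i.$$
The function $\tau_i$ vanishes for $i\notin A$. For $i\in A$, it is a polynomial in the $p_a$ of the windows that meet $A$.

If $w_{[a]}$ is near $\partial G$, then $p_a=1$, and the $\tau_i$ agree across that window. So whenever $w_{[a]}\in\partial G$, the patches at $a$ of both $v$ and $\partial_vv$ are multiples of $z_{[a]}$. They are therefore orthogonal to every normal of $G$.

By (3.1), given $W_{A^c}$, the vector $W_A$ has density proportional to $e^{-\ell}$ on the convex set where all patches lie in $G$. The fields $v$ and $\partial_vv$ are tangent to its boundary, and $\ell$ vanishes on both. For $C^1$ functions $f$ that grow polynomially together with their gradients, the divergence theorem gives
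$$\mathbb E[f\operatorname{div}v]=-\mathbb E\,\partial_vf,\qquad\mathbb E\operatorname{div}(\partial_vv)=0.$$
Now $\operatorname{div}(\partial_vv)=\partial_v\operatorname{div}v+\operatorname{tr}\big((\nabla v)^2\big)$. Taking $f=\operatorname{div}v$ yields $\mathbb E(\operatorname{div}v)^2\le\mathbb E\|\nabla v\|_{\rm HS}^2$. Taking $f=z_0\cdot x_0$ then yields
$$(\mathbb E\tau_0)^2\le C\,\mathbb E\|\nabla v\|_{\rm HS}^2,\tag{D.1}$$
with $C$ independent of $\chi$.

Let $R_a\ge1$ be the radius of the smallest cube centered at $a$ that contains the clusters of all sites in the window at $a$. Switching that window between open and closed affects $\min_{\mathcal C_i}\chi$ only for $i$ in this cube. The change is at most the oscillation of $\chi$ on the cube. The squared oscillation is at most $CR_a$ times the sum of $(\chi_i-\chi_j)^2$ over nearest-neighbor edges of the cube. The chain rule, Jensen's inequality, and stationarity give
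$$\mathbb E\|\nabla v\|_{\rm HS}^2\le C\,\mathbb E\big[|\nabla p(W_{[0]})|^2R_0^{2d+1}\big]\sum_{i\sim j}(\chi_i-\chi_j)^2.$$
The expectation on the right is finite, by (B.2) and Fact A.7.

Require $\chi=1$ on a fixed cube so large that $\mathbb E\tau_0\ge1/2$. Since $\mathbb Z^d$ is recurrent for $d\le2$, the last sum can be made arbitrarily small under this requirement. This contradicts (D.1). ∎

## Appendix E. Proof of the mixing and smoothness theorems

**Proposition E.1.** If $\phi$ has no zero mode, then $\sup_kC_P(\rho_k)<\infty$ for every approximating sequence.

*Proof.* By Fact A.6, it suffices to bound $\sigma_k^2=\|\operatorname{Cov}\rho_k\|_{\rm op}$. Suppose that $\sigma_k\to\infty$ along a subsequence. Write $\sigma=\sigma_k$ and $n=n_k$.

The covariance commutes with shifts, so it has a complex plane wave as a top eigenvector. A multiple of its real or imaginary part is a real top eigenvector $\theta$ with $|\theta|^2=n^d$ and $\max_i|\theta_i|\le\sqrt2$.

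Let $\tilde\rho\propto e^{s\theta\cdot w}\rho_k$. Expanding at $s=0$, we can choose $0<s\le1/k$ so small that
$$D(\tilde\rho\|\rho_k)\le\operatorname{Var}_{\rho_k}(\tilde\rho/\rho_k)\le2s^2\sigma^2n^d,\qquad\int\theta\cdot w\,(\tilde\rho-\rho_k)\ge\tfrac12s\sigma^2n^d.$$
Put $V=(\Theta(W^k)-W^k)/(s\sigma^2)$. Facts A.5 and A.6, together with the bound on the mean, give
$$n^{-d}\sum_i\mathbb E|V_i|^2\le C,\qquad n^{-d}\sum_i\mathbb E|V_i|\ge\frac1{2\sqrt2}.\tag{E.1}$$

Apply Proposition C.1 and divide by $s\sigma^2$. This gives $Z^k$ with $\mathbb E\sum_i|V_i-Z^k_i(W^k)|\le1$ and
$$J(Z^k)\le Cn^d(\sigma^{-1}+s)=o(n^d).$$
By Proposition C.3, the value of $V$ at a uniformly random site tends to $0$ in probability. By the first bound in (E.1), it tends to $0$ in mean. This contradicts the second bound. ∎

**Proposition E.2.** Under the same hypothesis, (3.2) holds for the fields $W^k$, with distances measured on the torus and constants independent of $k$.

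*Proof.* Write $W=W^k$. Let $M$ be a large integer and $\delta=M^{-Q}$. Put $Y=W+\delta U$, where the coordinates of $U$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. This density has finite Fisher information.

For bounded $g$, Bessel's inequality applied to the coordinate scores gives
$$|\nabla_w\mathbb E[g(Y)\mid W=w]|^2\le C\delta^{-2}\operatorname{Var}(g(Y)\mid W=w).$$
Proposition E.1 and the law of total variance then give $\operatorname{Var}\mathbb E[g(Y)\mid W]\le(1-\beta)\operatorname{Var}g(Y)$, with $\beta=c\delta^2$. For Gaussian noise, a bound of this kind is familiar from [35].

For functions of $W$, set $\mathcal E(f,f')=\mathbb E\operatorname{Cov}(f,f'\mid Y)$. An operator and its adjoint have the same norm, so
$$\beta\operatorname{Var}f\le\mathcal E(f,f)\le\operatorname{Var}f.\tag{E.2}$$

Declare the window at $a$ open if the cube $Y_{[a]}+[-\delta,\delta]^Q$ is not contained in $G_k$. Given $Y$, the density of $W$ is a product of single-site factors and the indicators of the constraints at open windows. Distinct clusters are therefore conditionally independent.

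At an open window, $W_{[a]}$ lies within $C\delta$ of $\partial G_k$. By (B.2) and Fact A.3, the probability that $j$ given disjoint windows are all open and all have $|W_{[a]}|\le M$ is at most $(C/M)^j$. Apply Fact A.7 to such windows, and use the tail bound in (B.2) to exclude $|W_{[a]}|>M$ nearby. It follows that the cluster of a given site reaches distance $M$ with probability at most $Ce^{-cM}$.

Let $f$ depend on $A$, with $|f|\le1$. Define
$$f_s=\mathbb E\big[f\mid W_i:\operatorname{dist}(i,A)>s\big]-\mathbb Ef.$$
By the Markov property, $f_s$ depends only on the sites with $s<\operatorname{dist}(i,A)\le s+b$. Let $s'=s+b+M\le R$. The conditional covariance of $f_s$ and $f_{s'}$ vanishes unless some cluster joins their two sets of sites. Hence
$$|\mathcal E(f_s,f_{s'})|\le\varepsilon:=C|A|R^de^{-cM}.$$
Since $f_{s'}$ is an orthogonal projection of $f_s$, (E.2) gives
$$\|f_s\|_2^2-\|f_{s'}\|_2^2=\|f_s-f_{s'}\|_2^2\ge\mathcal E(f_s-f_{s'},f_s-f_{s'})\ge\beta\|f_s\|_2^2-2\varepsilon.$$
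Iterating,
$$\|f_R\|_2^2\le(1-\beta)^{\lfloor R/(b+M)\rfloor}+2\varepsilon/\beta.$$
For large $R$ take $M=\lceil R^\kappa\rceil$, where $\kappa=1/(2Q+2)$. The right side is then at most $C|A|e^{-cR^\kappa}$. Finally, $\operatorname{Cov}(f,g)=\mathbb E[f_Rg]$. Bounded values of $R$ are covered by enlarging $C$. ∎

### 1) Proof of Theorem III.4

Apply Propositions E.1 and E.2 to the approximating sequence of Proposition D.1, which converges to the maxent field. The Poincaré inequality passes to the weak limit. So does (3.2) for bounded continuous functions of finitely many sites. General bounded functions follow by approximation in $L^2$ with the same supremum bound. ∎

### 2) Proof of Theorem III.5

For $\boldsymbol\lambda\in(0,\infty)^\Gamma$, the potential $\phi_{\boldsymbol\lambda}$ is coercive and so has no zero mode. By Propositions B.1, B.2, and D.1, it has a unique equilibrium $X^{\boldsymbol\lambda}$. The laws $\mu_{n,\phi_{\boldsymbol\lambda}}$ converge to it, and $P_n(\phi_{\boldsymbol\lambda})\to\alpha(\boldsymbol\lambda)$.

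Take any $n_k\to\infty$ and $\boldsymbol\lambda_k\to\boldsymbol\lambda$ in $(0,\infty)^\Gamma$. The potentials $\phi_{\boldsymbol\lambda_k}$ define an approximating sequence. By (B.2), the variables $\phi_\gamma(X^k_{[a]})$ have uniformly exponential tails.

Up to sign, a derivative of order $j$ of $P_{n_k}$ with respect to the multipliers is the sum, over $a_2,\dots,a_j$, of the joint cumulants of
$$\phi_{\gamma_1}(X^k_{[0]}),\ \phi_{\gamma_2}(X^k_{[a_2]}),\ \dots,\ \phi_{\gamma_j}(X^k_{[a_j]}).$$
If the sites $0,a_2,\dots,a_j$ have diameter $R>0$, they split into two groups at distance at least $R/j$. Truncate the variables at level $R$ and apply Proposition E.2. Every joint moment then factors across the two groups, up to an error $C_je^{-c_jR^\kappa}$. The cumulant is a polynomial in these moments that vanishes when they factor exactly. It therefore obeys a bound of the same form, and the sum is bounded uniformly in $k$.

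The sequences were arbitrary. Hence each derivative of $P_n(\phi_{\boldsymbol\lambda})$ is bounded on compact subsets of $(0,\infty)^\Gamma$, uniformly for large $n$. By the Arzelà–Ascoli theorem, $\alpha$ is infinitely differentiable and the derivatives converge. The formula for $\partial\alpha/\partial\lambda_\gamma$ is the limit of the corresponding formula on the torus. ∎

## References

[1] P. Ishwar and P. Moulin, "On the existence and characterization of the maxent distribution under general moment inequality constraints," *IEEE Trans. Inform. Theory*, vol. 51, 2005; arXiv:cs/0506013.

[2] S. C. Zhu, Y. N. Wu, and D. Mumford, "Minimax entropy principle and its application to texture modeling," *Neural Comput.*, vol. 9, 1997.

[3] J. Bruna and S. Mallat, "Multiscale sparse microcanonical models," *Math. Stat. Learn.*, vol. 1, 2018.

[4] R. Burton and J. E. Steif, "Non-uniqueness of measures of maximal entropy for subshifts of finite type," *Ergodic Theory Dynam. Systems*, vol. 14, 1994.

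[5] B. S. Choi and T. M. Cover, "An information-theoretic proof of Burg's maximum entropy spectrum," *Proc. IEEE*, vol. 72, 1984.

[6] S. W. Lang and J. H. McClellan, "Multidimensional MEM spectral estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, 1982.

[7] A. Ringh, J. Karlsson, and A. Lindquist, "Multidimensional rational covariance extension with applications to spectral estimation and image compression," *SIAM J. Control Optim.*, vol. 54, 2016.

[8] T. H. Berlin and M. Kac, "The spherical model of a ferromagnet," *Phys. Rev.*, vol. 86, 1952.

[9] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[10] B. Helffer and J. Sjöstrand, "On the correlation for Kac-like models in the convex case," *J. Stat. Phys.*, vol. 74, 1994.

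[11] T. Funaki and H. Spohn, "Motion by mean curvature from the Ginzburg–Landau ∇φ interface model," *Comm. Math. Phys.*, vol. 185, 1997.

[12] J. L. Lebowitz and E. Presutti, "Statistical mechanics of systems of unbounded spins," *Comm. Math. Phys.*, vol. 50, 1976.

[13] S. Sheffield, *Random Surfaces*, Astérisque, vol. 304, 2005.

[14] P. Lammers and M. Tassy, "Macroscopic behavior of Lipschitz random surfaces," arXiv:2004.15025.

[15] D. Gamarnik and K. Ramanan, "Uniqueness of Gibbs measures for continuous hardcore models," *Ann. Probab.*, vol. 47, 2019.

[16] "Strict convexity of hive surface tension," arXiv:2612.25733, 2026.

[17] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[18] M. Erbar, M. Huesmann, and T. Leblé, "The one-dimensional log-gas free energy has a unique minimizer," *Comm. Pure Appl. Math.*, vol. 74, 2021.

[19] T. Assiotis, "Uniqueness for DLR equations of Sine$_\beta$," arXiv:2609.06832, 2026.

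[20] A. Figalli, F. Maggi, and A. Pratelli, "A mass transportation approach to quantitative isoperimetric inequalities," *Invent. Math.*, vol. 182, 2010.

[21] D. Cordero-Erausquin, "Transport inequalities for log-concave measures, quantitative forms, and applications," *Canad. J. Math.*, vol. 69, 2017.

[22] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[23] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[24] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[25] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[26] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

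[27] R. J. McCann, "Existence and uniqueness of monotone measure-preserving maps," *Duke Math. J.*, vol. 80, 1995.

[28] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, 2018.

[29] Y. Liu, "The Poincaré inequality and quadratic transportation-variance inequalities," *Electron. J. Probab.*, vol. 25, 2020.

[30] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

[31] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[32] O. E. Lanford and D. Ruelle, "Observables at infinity and states with short range correlations in statistical mechanics," *Comm. Math. Phys.*, vol. 13, 1969.

[33] T. Richthammer, "Translation-invariance of two-dimensional Gibbsian point processes," *Comm. Math. Phys.*, vol. 274, 2007.

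[34] P. Miłoś and R. Peled, "Delocalization of two-dimensional random surfaces with hard-core constraints," *Comm. Math. Phys.*, vol. 340, 2015.

[35] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *Proc. Conf. Learning Theory*, 2022.
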